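# Exponential Learning in MIMO–OFDM Systems: A Correction and an Elementary No-Regret Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Mertikopoulos and Belmega, which asserts that augmented exponential learning (AXL) has average regret $O(T^{-1/2})$ in arbitrarily varying MIMO–OFDM channels. For the algorithm as printed, this theorem is false: for every learning rate, there is a static two-carrier channel on which the average regret tends to $\log(9/8)$. Changing one symbol repairs it: the covariance scores should be weighted by the total power instead of the subcarrier's current power. For the corrected algorithm, we prove the theorem under its original hypotheses and with a smaller bound. The proof rests on one scalar Taylor estimate, summed over two eigenbases. It needs no continuous-time dynamics, convex duality, strong convexity of entropy, matrix differentiation or Golden–Thompson inequality.

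## I. Introduction

A secondary user of a cognitive radio network transmits over channels whose quality depends on the unpredictable activity of licensed users. With several subcarriers (OFDM) and several antennas (MIMO), the user has two decisions to make in each time slot: how to divide power among the subcarriers, and how to shape the signal covariance on each of them. A policy has *no regret* if, in the long run, its rate is at least that of every fixed transmit profile.

Mertikopoulos and Belmega [1] proposed to make both decisions by exponential weighting. Their main result [1, Theorem 1] claims an explicit $O(T^{-1/2})$ bound on the average regret of the resulting AXL algorithm. Their argument identifies the exponential maps by Legendre duality, bounds the regret in continuous time, and returns to discrete time with the comparison method of [2].

We show that this claim cannot be proved as it stands. In AXL, a subcarrier that receives little power also stops learning its covariance, so it may look poor forever. Once this coupling is removed, the claimed bound holds and has a short proof.

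The main difficulty in any such proof is that the score matrices do not commute. The analyses known to us handle this in one of three ways:

- by strong convexity of the negative von Neumann entropy and convex duality [3], as in [1];
- by the Golden–Thompson inequality [4], [5], which remains the tool in recent work [6], [7];
- by estimating the Hessian of a spectral function [8].

We replace these with a direct computation (Lemma 1). The inequality obtained is a form of the known smoothness of $\log\operatorname{tr}\exp$ [3], [8]. Summing a scalar inequality against the overlaps of two eigenbases is the textbook proof of Klein's inequality [9], whose first-order form was recently used for a different online potential in [10]. Our observation is that a second-order version, applied to two *normalized* exponentials, gives the required estimate at once and for every step size. We have not seen this derivation, or the counterexample, elsewhere.

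The remaining ingredients are borrowed. The use of Jensen's inequality for decreasing learning rates is standard for scalar exponential weights (see, e.g., [11]). Our correction, and the splitting of the regret that goes with it, are an instance of the convex-hull construction of Farina, Kroer and Sandholm [12], which abstracts counterfactual regret minimization [13]. Finally, the later policy of [14] exponentiates the whole block-diagonal score matrix at once; it is a different algorithm and our counterexample does not concern it.

### Outline and Summary of Results

Section II fixes the model, and Section III treats power allocation and covariance learning separately. Section IV states the corrected theorem (Theorem 1), the counterexample (Theorem 2), and an extension to noisy measurements. Proofs are in the appendix; the whole proof of Theorem 1 is in Appendices A–C.

## II. System Model

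### A. The Transmission Model

A user with total power $P>0$ transmits over $K$ subcarriers, with $m_k$ spatial dimensions open on subcarrier $k$. As in [1, Theorem 1], the per-subcarrier power caps satisfy $P_k\ge P$, so they are inactive.

Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\mathcal D_m$ be the set of positive semidefinite $m\times m$ complex matrices of trace one. The set $\mathcal X$ of transmit profiles consists of all $\mathbf P=\operatorname{diag}(\mathbf P_1,\dots,\mathbf P_K)$ with

$$
\mathbf P_k=p_k\mathbf Q_k,\qquad p_k=Pq_k,\qquad \mathbf q\in\Delta,\qquad \mathbf Q_k\in\mathcal D_{m_k}.
$$

In slot $t=1,2,\dots$, the profile $\mathbf P$ achieves the rate

$$
\Phi(\mathbf P;t)=\sum_k\log\det\big[\mathbf I+\mathbf H_k(t)\mathbf P_k\mathbf H_k^\dagger(t)\big],
$$

where the effective channel matrices $\mathbf H_k(t)$ are bounded but otherwise arbitrary. After choosing $\mathbf P(t)$, the user observes the positive semidefinite matrices

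$$
\mathbf M_k(t)=\mathbf H_k^\dagger(t)\big[\mathbf I+\mathbf H_k(t)\mathbf P_k(t)\mathbf H_k^\dagger(t)\big]^{-1}\mathbf H_k(t).
$$

Throughout, $\|\cdot\|$ is the spectral norm (the Euclidean norm for vectors), and $M$ is any constant with $\|\mathbf M_k(t)\|\le M$ for all $k$ and $t$.

### B. Regret

Fix a benchmark $\mathbf P_0\in\mathcal X$ with blocks $\mathbf P_{0,k}=Pq_{0,k}\mathbf Q_{0,k}$. The regret against it is

$$
\operatorname{Reg}_T(\mathbf P_0)=\sum_{t=1}^T\big[\Phi(\mathbf P_0;t)-\Phi(\mathbf P(t);t)\big].
$$

A policy has no regret if $\limsup_T T^{-1}\operatorname{Reg}_T(\mathbf P_0)\le0$ for every benchmark and every bounded channel sequence. For AXL with parameter $\eta>0$, the bound claimed in [1, Theorem 1] is

$$
\frac1T\operatorname{Reg}_T(\mathbf P_0)\le\frac1{\sqrt T}\left(\frac{\log K+\sum_k\log m_k}{\eta}+4P^2M^2\eta\right).\tag{1}
$$

## III. Learning Powers and Covariances Separately

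Both components use the learning rates $\gamma_t=\eta/\sqrt t$ and the map

$$
G(\mathbf Y)=e^{\mathbf Y}/\operatorname{tr}e^{\mathbf Y},\qquad \mathbf Y\text{ Hermitian}.
$$

All scores start at zero. Note that $\sum_{t\le T}\gamma_t\le2\eta\sqrt T$.

### A. The OFDM Component

Subcarrier $k$ is credited with $v_k(t)=P\operatorname{tr}[\mathbf M_k(t)\mathbf Q_k(t)]\in[0,PM]$, and power is allocated by

$$
q_k(t)=\frac{e^{\gamma_ty_k(t-1)}}{\sum_\ell e^{\gamma_ty_\ell(t-1)}},\qquad y_k(t)=y_k(t-1)+v_k(t).\tag{2}
$$

**Proposition 1.** *However the covariances are chosen, rule (2) satisfies, for all $\mathbf q_0\in\Delta$,*

$$
\sum_{t=1}^T\sum_k\big(q_{0,k}-q_k(t)\big)v_k(t)\le\sqrt T\left(\frac{\log K}{\eta}+P^2M^2\eta\right).
$$

*Proof.* See Appendix B. ∎

### B. The MIMO Component

Given weights $\omega_k(t)\ge0$, the covariances are chosen by

$$
\mathbf Q_k(t)=G\big(\gamma_t\mathbf Y_k(t-1)\big),\qquad \mathbf Y_k(t)=\mathbf Y_k(t-1)+\omega_k(t)\mathbf M_k(t).\tag{3}
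$$

**Proposition 2.** *However the powers and weights are chosen, rule (3) satisfies, for all $k$ and all $\mathbf Q_{0,k}\in\mathcal D_{m_k}$,*

$$
\sum_{t=1}^T\omega_k(t)\operatorname{tr}\big[\mathbf M_k(t)(\mathbf Q_{0,k}-\mathbf Q_k(t))\big]\le\frac{\sqrt T\log m_k}{\eta}+\frac{M^2}{2}\sum_{t=1}^T\gamma_t\,\omega_k(t)^2.
$$

*Proof.* See Appendix B. ∎

## IV. Learning in the Joint MIMO–OFDM Problem

### A. Augmented Exponential Learning and Its Correction

Running (2) and (3) together leaves only the weights to be specified.

- **Original AXL** [1, Algorithm 1] takes $\omega_k(t)=p_k(t)$, that is, $\mathbf Y_k\leftarrow\mathbf Y_k+p_k\mathbf M_k$.
- **Corrected AXL** takes $\omega_k(t)=P$, that is, $\mathbf Y_k\leftarrow\mathbf Y_k+P\,\mathbf M_k$.

The two versions use the same measurements and have the same computational cost. Our main result is the following.

**Theorem 1.** *Corrected AXL has no regret. For every $\eta>0$, $T\ge1$ and $\mathbf P_0\in\mathcal X$, and every bounded channel sequence,*

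$$
\frac1T\operatorname{Reg}_T(\mathbf P_0)\le\frac1{\sqrt T}\left(\frac{\log K+\max_k\log m_k}{\eta}+2P^2M^2\eta\right).\tag{4}
$$

*In particular, (1) holds.*

*Proof.* See Appendices A–C. ∎

*Remark 1.* Active caps $P_k<P$ require a different power rule, given in [1]. Corrected AXL with that rule still has average regret $O(T^{-1/2})$; see Appendix E.

Without the correction, both (1) and the no-regret property fail.

**Theorem 2.** *For every $\eta>0$, there are a channel sequence with $K=2$, $m_1=1$ and $P=M=1$, and a benchmark $\mathbf P_0$, for which original AXL satisfies*

$$
\lim_{T\to\infty}\frac1T\operatorname{Reg}_T(\mathbf P_0)=\log\frac98 .
$$

*One may take either a static channel with $m_2$ sufficiently large, or a channel that changes only once with $m_2=3$.*

*Proof.* See Appendix D. ∎

*Remark 2.* The gap in [1] is in its Appendix D, which repeats the argument for the two components in the joint variable $(\mathbf q,\mathbf Q)$. That argument ends with an appeal to concavity. The rate is concave in $\mathbf q$, in $\mathbf Q$, and in $\mathbf P$, but not in the pair $(\mathbf q,\mathbf Q)$. For example, $\log(1+qx)$ is strictly convex along the segment $q=x\in(0,1)$.

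What the original algorithm does control is the gain from changing one component at a time. Write $\Phi_t(\mathbf q,\mathbf Q)$ for the rate in these variables.

**Proposition 3.** *Under original AXL, for all $\mathbf q_0\in\Delta$ and $\mathbf Q_0\in\prod_k\mathcal D_{m_k}$, the quantity*

$$
\frac1T\sum_{t=1}^T\big[\Phi_t(\mathbf q_0,\mathbf Q(t))+\Phi_t(\mathbf q(t),\mathbf Q_0)-2\Phi_t(\mathbf q(t),\mathbf Q(t))\big]
$$

*is at most the right-hand side of (1), even with $4$ replaced by $2$. In particular, (1) holds for original AXL if $K=1$ or if all $m_k=1$.*

*Proof.* See Appendix D. ∎

### B. Imperfect Channel State Information

Suppose that the user observes $\hat{\mathbf M}_k(t)=\mathbf M_k(t)+\boldsymbol\Xi_k(t)$ in place of $\mathbf M_k(t)$. The errors are Hermitian, satisfy $\|\boldsymbol\Xi_k(t)\|\le\Sigma$ for some $\Sigma>0$, and have mean zero given the history up to slot $t-1$. Put

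$$
R=\eta^{-1}\big(\log K+\max\nolimits_k\log m_k\big)+2P^2(M+2\Sigma)^2\eta .
$$

**Corollary 1.** *For every $\mathbf P_0\in\mathcal X$ and $z>0$, corrected AXL with these observations satisfies $\mathbb E[\operatorname{Reg}_T(\mathbf P_0)]\le R\sqrt T$ and*

$$
\mathbb P\left(\frac1T\operatorname{Reg}_T(\mathbf P_0)>\frac R{\sqrt T}+z\right)\le\exp\left(-\frac{Tz^2}{8P^2\Sigma^2}\right).
$$

*Moreover, $\limsup_TT^{-1}\operatorname{Reg}_T(\mathbf P_0)\le0$ almost surely.*

*Proof.* See Appendix F. ∎

*Remark 3.* Unlike the constant stated in [1, Theorem 2], our $R$ depends on $\Sigma$, because the scores are built from the noisy matrices.

## V. Conclusions

The guarantee claimed for AXL fails for the printed algorithm. It holds, with better constants, once every subcarrier learns its covariance at a speed that does not depend on its share of the power. Its proof needs only elementary spectral theory, Taylor's formula and Jensen's inequality. The counterexample concerns the worst case, and does not contradict the good performance on fading channels reported in [1].

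## Appendix: Technical Proofs

We first bound the effect of one score update, then sum over time, and finally combine the two components.

### A. One Update

**Lemma 1.** *Let $\mathbf Y$ and $\mathbf A$ be Hermitian, with the eigenvalues of $\mathbf A$ in an interval $J$ of length $L$. Then*

$$
c:=\log\operatorname{tr}e^{\mathbf Y+\mathbf A}-\log\operatorname{tr}e^{\mathbf Y}\le\operatorname{tr}[\mathbf A\,G(\mathbf Y)]+L^2/2 .
$$

*Proof.* Put $\mathbf X=G(\mathbf Y)$, $\mathbf X'=G(\mathbf Y+\mathbf A)$ and

$$
\mathbf D=\log\mathbf X'-\log\mathbf X=\mathbf A-c\mathbf I .
$$

By the min–max principle, adding $\mathbf A$ shifts each ordered eigenvalue of $\mathbf Y$ by an amount in $J$. Hence $c\in J$ and $\|\mathbf D\|\le L$.

Take orthonormal eigenbases $\mathbf X\mathbf u_i=e^{a_i}\mathbf u_i$ and $\mathbf X'\mathbf w_j=e^{b_j}\mathbf w_j$, so that $\sum_ie^{a_i}=\sum_je^{b_j}=1$. The array $\pi_{ij}=|\mathbf u_i^\dagger\mathbf w_j|^2$ has all row and column sums equal to $1$. Since $\mathbf u_i^\dagger\mathbf D\mathbf w_j=(b_j-a_i)\,\mathbf u_i^\dagger\mathbf w_j$, Parseval's identity gives

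$$
\sum_j\pi_{ij}(b_j-a_i)=\mathbf u_i^\dagger\mathbf D\mathbf u_i,\qquad
\sum_j\pi_{ij}(b_j-a_i)^2=\|\mathbf D\mathbf u_i\|^2,\qquad
\sum_i\pi_{ij}(b_j-a_i)^2=\|\mathbf D\mathbf w_j\|^2 .
$$

For real $a$ and $b$, Taylor's formula and the convexity of the exponential give

$$
e^b-e^a-e^a(b-a)=(b-a)^2\int_0^1(1-s)\,e^{(1-s)a+sb}\,ds\le(b-a)^2\left(\frac{e^a}3+\frac{e^b}6\right).
$$

Set $(a,b)=(a_i,b_j)$, multiply by $\pi_{ij}$, and sum over $i$ and $j$. The left side becomes $1-1-\operatorname{tr}[\mathbf D\mathbf X]=c-\operatorname{tr}[\mathbf A\mathbf X]$. The right side is at most $L^2/3+L^2/6=L^2/2$. ∎

### B. Summing over Time

**Lemma 2.** *Let $\mathbf A(t)$ be Hermitian $m\times m$ matrices, with the eigenvalues of $\mathbf A(t)$ in an interval of length $L_t$. Put $\mathbf S(t)=\sum_{s\le t}\mathbf A(s)$ and $\mathbf X(t)=G(\gamma_t\mathbf S(t-1))$. Then, for all $\mathbf X_0\in\mathcal D_m$,*

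$$
\sum_{t=1}^T\operatorname{tr}\big[\mathbf A(t)(\mathbf X_0-\mathbf X(t))\big]\le\frac{\log m}{\gamma_T}+\frac12\sum_{t=1}^T\gamma_tL_t^2 .
$$

*Proof.* Let $F_\gamma(\mathbf S)=\gamma^{-1}\log\big(m^{-1}\operatorname{tr}e^{\gamma\mathbf S}\big)$. If $\gamma\le\gamma'$, Jensen's inequality for the concave function $z^{\gamma/\gamma'}$, applied to the eigenvalues of $e^{\gamma'\mathbf S}$, gives $F_\gamma\le F_{\gamma'}$. With $\gamma_0=\gamma_1$, this monotonicity and Lemma 1 yield

$$
F_{\gamma_t}(\mathbf S(t))-F_{\gamma_{t-1}}(\mathbf S(t-1))
\le F_{\gamma_t}(\mathbf S(t))-F_{\gamma_t}(\mathbf S(t-1))
\le\operatorname{tr}[\mathbf A(t)\mathbf X(t)]+\frac{\gamma_tL_t^2}2 .
$$

Sum over $t\le T$. Since $F_\gamma(0)=0$, the left side telescopes to

$$
F_{\gamma_T}(\mathbf S(T))\ge\lambda_{\max}(\mathbf S(T))-\frac{\log m}{\gamma_T}\ge\operatorname{tr}[\mathbf S(T)\mathbf X_0]-\frac{\log m}{\gamma_T}.
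$$

Rearranging proves the lemma. ∎

*Proof of Propositions 1 and 2.* For the first, take $\mathbf A(t)=\operatorname{diag}(v_1(t),\dots,v_K(t))$ and $L_t=PM$. For the second, take $\mathbf A(t)=\omega_k(t)\mathbf M_k(t)$ and $L_t=\omega_k(t)M$. ∎

### C. The Joint Problem

*Proof of Theorem 1.* Fix a slot and omit $t$ from the notation. For positive definite $\mathbf B$ and $\mathbf B_0$, applying $\log\lambda\le\lambda-1$ to the eigenvalues of $\mathbf B^{-1/2}\mathbf B_0\mathbf B^{-1/2}$ gives

$$
\log\det\mathbf B_0-\log\det\mathbf B\le\operatorname{tr}[\mathbf B^{-1}(\mathbf B_0-\mathbf B)].
$$

Take $\mathbf B=\mathbf I+\mathbf H_k\mathbf P_k\mathbf H_k^\dagger$ and $\mathbf B_0=\mathbf I+\mathbf H_k\mathbf P_{0,k}\mathbf H_k^\dagger$, and sum over $k$:

$$
\begin{aligned}
\Phi(\mathbf P_0)-\Phi(\mathbf P)
&\le\sum_k\operatorname{tr}\big[\mathbf M_k(\mathbf P_{0,k}-\mathbf P_k)\big]\\
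&=\sum_k(q_{0,k}-q_k)\,v_k+\sum_kq_{0,k}\,P\operatorname{tr}\big[\mathbf M_k(\mathbf Q_{0,k}-\mathbf Q_k)\big].
\end{aligned}\tag{5}
$$

Now sum over $t$. The coefficients $q_{0,k}$ do not depend on time, so Proposition 1, together with Proposition 2 for $\omega_k=P$, gives

$$
\operatorname{Reg}_T(\mathbf P_0)\le\sqrt T\left(\frac{\log K}\eta+P^2M^2\eta\right)+\sum_kq_{0,k}\sqrt T\left(\frac{\log m_k}\eta+P^2M^2\eta\right).
$$

Since $\mathbf q_0\in\Delta$, (4) follows. ∎

### D. The Original Algorithm

*Proof of Theorem 2.* Put

$$
C=\sum_{t\ge1}\exp\left(-\frac{\eta(t-1)}{10\sqrt t}\right)<\infty,
$$

and choose positive integers $m$ and $N$ with

$$
e^{\eta C/\sqrt N}\le 2m/5.\tag{6}
$$

This holds for $N=1$ and large $m$, and also for $m=3$ and large $N$.

Let $P=1$, $m_1=1$, $m_2=m$, and $\mathbf H_1(t)=1$ for all $t$. Let $\mathbf H_2(t)$ be zero for $t<N$ and the row vector $(1,0,\dots,0)$ for $t\ge N$. Write $\mathbf E=\operatorname{diag}(1,0,\dots,0)$ and $x(t)=\operatorname{tr}[\mathbf E\mathbf Q_2(t)]$. Then

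$$
\mathbf M_1(t)=\frac1{1+p_1(t)},\qquad \mathbf M_2(t)=\frac{\mathbf 1_{\{t\ge N\}}}{1+p_2(t)x(t)}\,\mathbf E .
$$

Thus $M=1$ is admissible and $v_1(t)\ge1/2$. Under original AXL, we have $\mathbf Y_2(t)=s(t)\mathbf E$ with $0\le s(t)\le\sum_{\tau\le t}p_2(\tau)$.

We claim that

$$
y_1(t)-y_2(t)\ge t/10\qquad\text{for all }t\ge0.\tag{7}
$$

This is clear for $t=0$. Suppose it holds at all times before $t$. Then (2) gives

$$
p_2(\tau)\le\exp\left(-\frac{\eta(\tau-1)}{10\sqrt\tau}\right)\qquad\text{for }1\le\tau\le t,\tag{8}
$$

so $s(t-1)\le C$. If $t<N$, then $v_2(t)=0$. If $t\ge N$, then (6) gives

$$
v_2(t)\le x(t)=\frac{e^{\gamma_ts(t-1)}}{e^{\gamma_ts(t-1)}+m-1}\le\frac{e^{\eta C/\sqrt N}}m\le\frac25 .
$$

In both cases $v_1(t)-v_2(t)\ge1/10$, which proves (7).

Consequently (8) holds for all $\tau$, so $p_2(t)\to0$ and $\Phi(\mathbf P(t);t)\to\log2$. The benchmark $\mathbf P_0=\operatorname{diag}(\tfrac12,\tfrac12\mathbf E)$ achieves $2\log(3/2)$ in every slot $t\ge N$. The average regret therefore tends to $2\log(3/2)-\log2=\log(9/8)$. ∎

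*Proof of Proposition 3.* Inequality (5) holds for any pair of profiles. Apply it in slot $t$ to the benchmarks $(\mathbf q_0,\mathbf Q(t))$ and $(\mathbf q(t),\mathbf Q_0)$. The $t$-th summand in the proposition is then at most

$$
\sum_k\big(q_{0,k}-q_k(t)\big)v_k(t)+\sum_kp_k(t)\operatorname{tr}\big[\mathbf M_k(t)(\mathbf Q_{0,k}-\mathbf Q_k(t))\big].
$$

Sum over $t$, and use Proposition 1, Proposition 2 with $\omega_k=p_k$, and $\sum_kp_k(t)^2\le P^2$. If $K=1$ or all $m_k=1$, one of the two components has only one possible value, so the quantity just bounded is the average regret. ∎

### E. Active Power Caps

Let the caps $P_k$ be positive with $\bar P=\sum_kP_k>P$. (If $\bar P=P$, the powers are forced and the power term in (5) vanishes.) The capped rule of [1] is

$$
p_k(t)=P_k\big[1+e^{\gamma_t(\mu_t-y_k(t-1))}\big]^{-1},
$$

where $\mu_t\in\mathbb R$ makes the powers sum to $P$. We repeat the proof of Lemma 2 with

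$$
F_\gamma(\mathbf y)=\min_{\mu\in\mathbb R}\left\{\mu P+\frac1\gamma\sum_kP_k\log\frac{1+e^{\gamma(y_k-\mu)}}2\right\}.
$$

This is nondecreasing in $\gamma$ as before, and $\mu=0$ shows that $F_\gamma(0)\le0$. The expression in braces is convex in $\mu$, and for $(\gamma,\mathbf y)=(\gamma_t,\mathbf y(t-1))$ its derivative vanishes at $\mu_t$. Keep $\mu=\mu_t$ and apply Lemma 1 to $\mathbf Y=\gamma_t\operatorname{diag}(y_k(t-1)-\mu_t,0)$ and $\mathbf A=\gamma_t\operatorname{diag}(v_k(t),0)$ for each $k$:

$$
F_{\gamma_t}(\mathbf y(t))-F_{\gamma_t}(\mathbf y(t-1))\le\sum_kp_k(t)v_k(t)+\tfrac12\gamma_t\bar PP^2M^2 .
$$

For a feasible power vector $\mathbf p_0$, the inequality $\log(1+e^z)\ge\theta z$ with $\theta=p_{0,k}/P_k\in[0,1]$ gives

$$
F_\gamma(\mathbf y)\ge\sum_kp_{0,k}y_k-\gamma^{-1}\bar P\log2 .
$$

Telescoping yields Proposition 1 for feasible benchmarks, with right-hand side $(\bar P/P)\sqrt T\,(\eta^{-1}\log2+P^2M^2\eta)$. The argument of Appendix C then applies unchanged. ∎

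### F. Noisy Observations

*Proof of Corollary 1.* By the first line of (5),

$$
\operatorname{Reg}_T(\mathbf P_0)\le\sum_{t=1}^T\sum_k\operatorname{tr}\big[\hat{\mathbf M}_k(t)(\mathbf P_{0,k}-\mathbf P_k(t))\big]+\sum_{t=1}^T\xi_t,
\qquad
\xi_t=\sum_k\operatorname{tr}\big[\boldsymbol\Xi_k(t)(\mathbf P_k(t)-\mathbf P_{0,k})\big].
$$

The eigenvalues of $\hat{\mathbf M}_k(t)$, and hence the numbers $\operatorname{tr}[\hat{\mathbf M}_k(t)\mathbf Q_k(t)]$, lie in $[-\Sigma,M+\Sigma]$. The identity in (5) and Lemma 2 with $L_t=P(M+2\Sigma)$ therefore bound the double sum by $R\sqrt T$.

Since $\mathbf P(t)$ is determined by the past, the $\xi_t$ are martingale differences, and $|\xi_t|\le2P\Sigma$. This gives the bound in expectation. Azuma's inequality [15] states that martingale differences with $|\xi_t|\le b$ satisfy $\mathbb P(\sum_{t\le T}\xi_t\ge Tz)\le e^{-Tz^2/(2b^2)}$, which gives the tail bound. That bound is summable in $T$ for each $z>0$, so the Borel–Cantelli lemma gives the last assertion. ∎
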